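\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Proj}{\mathrm{Proj}_{\cW}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Target Network, Truncation, and Averaging\\ Make $Q$-learning Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Clarke, and Maguluri proved that target network and truncation bring $Q$-learning with linear function approximation into a neighborhood of the optimal $Q$-function, and left asymptotic convergence open. We show that adding \emph{multilevel truncated averaging} gives almost sure convergence to a deterministic limit, from one trajectory and with arbitrary features. The limit obeys the function approximation bound that their analysis establishes. A variant with experience replay, which pays a second-order term in the approximation error, gets within $\epsilon$ of its limit after $\tO(\lambda^{-1}\epsilon^{-2}[(1-\gamma)^{-4}+\tau(1-\gamma)^{-2}])$ samples in fixed dimension. Here $\tau$ is the mixing time and $\lambda$ is the least eigenvalue of the feature covariance. We prove a matching lower bound. We also show that no algorithm can converge at a uniform rate to a solution of the truncated projected Bellman equation, the limit proposed in their paper.
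\end{abstract}

\section{Introduction}
Off-policy $Q$-learning can diverge even with linear function approximation \cite{baird}. Chen, Clarke, and Maguluri \cite{ccm} showed that two components of the Deep $Q$-Network \cite{mnih}, target network and truncation, prevent this. After $\tO(\epsilon^{-2})$ samples, their estimate is within $\epsilon+\cE_{\text{approx}}/(1-\gamma)$ of the optimal $Q$-function $Q^*$, where $\cE_{\text{approx}}$ measures the failure of Bellman completeness.

When $\cE_{\text{approx}}>0$, this guarantee allows the estimate to move forever, and allows two long runs to disagree. The authors of \cite{ccm} identify this as a major limitation. They ask for convergence to a limit $\bar Q$, a finite-sample bound on the distance to $\bar Q$, and a separate bound on $\|\bar Q-Q^*\|_\infty$. We give algorithms with all three properties. Our contributions are as follows.

\begin{itemize}
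\item \textbf{Convergence to a Point.} Under the exploration assumption of \cite{ccm}, our estimates converge almost surely to a deterministic limit at rate $\tO(n^{-1/2})$. One version keeps exactly the approximation error proved in \cite{ccm}. Another makes the parameter vector converge, in one pass and with $\mathcal O(d)$ memory (Theorem \ref{thm:online}).
\item \textbf{Optimal Sample Complexity.} Let $r=1/(1-\gamma)$. The bound of \cite{ccm} needs $\tO(\tau r^5\lambda^{-3}\epsilon^{-2})$ samples to reach a neighborhood. We need at most $\tO(d^2(r^4+\tau r^2)\lambda^{-1}\epsilon^{-2})$ samples to reach the limit, where $d\le1/\lambda$ is the number of features (Theorem \ref{thm:main}). Both terms are necessary already for $d=2$ (Theorem \ref{thm:lower}).
\item \textbf{The Choice of Limit.} Even for arbitrarily small $\cE_{\text{approx}}$, the truncated projected Bellman equation can have several solutions, and its fixed-point iteration can cycle. Its solutions cannot be estimated at any uniform rate (Proposition \ref{prop:negative}). This answers the questions about that equation in \cite[Appendix D.1]{ccm}.
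\end{itemize}

\subsection{Related Work}
Existing results either give no point convergence, or obtain it by restricting the problem or adding a bias.

\textbf{Convergence to a Set.} The closest work is \cite{ccm}. For suitable parameter-dependent behavior policies, boundedness of linear $Q$-learning was proved in \cite{meyn,liu}. The projected Bellman equation may have no solution or several \cite{defarias,mehta}. Our example shows that non-uniqueness survives both truncation and near-completeness.

\textbf{Convergence by Regularization.} The algorithms of \cite{carvalho,zhang,lim} and periodic regularized $Q$-learning \cite{yang} converge to a point by shrinking the projected Bellman operator. With nonzero shrinkage, the limit generally differs from $Q^*$ even for tabular features. Our limit is $Q^*$ whenever $\cE_{\text{approx}}=0$.

\textbf{Convergence under Structural Conditions.} Point convergence is known under negative drift \cite{melo,chen}, under a joint spectral radius condition \cite{lee}, and for nonexpansive architectures \cite{gordon,wang}. Under exact Bellman completeness, Q-Rex \cite{agarwal} needs $\tO(r^5\lambda^{-1}\epsilon^{-2}+\tau r\lambda^{-1})$ samples in fixed dimension. We use none of these conditions.

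\textbf{Techniques from Other Areas.} Stabilizing an estimator by averaging over subsamples is the idea of bagging \cite{breiman,buhlmann}. Using many coarse runs and few fine ones comes from multilevel Monte Carlo \cite{giles}, and comparing estimates across scales goes back to Lepski \cite{lepski}. One level of our update is a centered clipping step \cite{karimireddy}, and clipped means with shrinking radii appear in private estimation \cite{biswas}. Our replay learner is fitted $Q$-iteration \cite{ernst,munos}. A lower bound that is quartic in the horizon is known for off-policy evaluation \cite{duan}, and our path argument resembles lower bounds for replicable learning \cite{impagliazzo}. What we add is a way to construct a limit when the underlying iteration need not have one, without enlarging its unknown approximation error.

\section{Background on RL and $Q$-Learning}
Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, rewards $\mathcal R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Write $\cX=\mathcal S\times\mathcal A$, $r=1/(1-\gamma)$, and $V_Q(s)=\max_aQ(s,a)$. The Bellman operator $\cH(Q)=\mathcal R+\gamma PV_Q$ is a $\gamma$-contraction in $\|\cdot\|_\infty$, with fixed point $Q^*\in[0,r]^{\cX}$.

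The feature matrix $\Phi$ has rank $d$ and rows $\phi(x)^\top\in\mathbb R^d$ with $\|\phi(x)\|_1\le1$. Its column space is $\cW$. We use two componentwise truncations:
\[
\clip_c(y)=\max\{-c,\min\{y,c\}\},\qquad [y]_0^r=\max\{0,\min\{y,r\}\}.
\]
The data are one trajectory $X_k=(S_k,A_k)$ of a behavior policy $\pi_b$, together with its rewards. The following assumption, taken from \cite{ccm}, is in force throughout.

\begin{assumption}\label{as:MC}
All probabilities $\pi_b(a|s)$ are positive, and the chain $\{S_k\}$ is irreducible and aperiodic.
\end{assumption}

Let $\mu$ be the stationary distribution, $D=\mathrm{diag}(\mu(s)\pi_b(a|s))$, and $\Sigma=\Phi^\top D\Phi$. As in \cite{ccm}, tuning uses the conditioning and the mixing time. We are given $0<\lambda\le\lambda_{\min}(\Sigma)$ and an integer $\tau\ge1$ that bounds the mixing time with precision $1/4$. Then $d\le1/\lambda$, since $\mathrm{tr}\,\Sigma\le1$. Moreover,
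\begin{equation}\label{eq:basic}
\sqrt\lambda\|\theta\|_2\le\|\Phi\theta\|_\infty\le\|\theta\|_2,\qquad
\max_s\|P_{\pi_b}^k(s,\cdot)-\mu\|_{\mathrm{TV}}\le2^{-\lfloor k/\tau\rfloor},
\end{equation}
where the last inequality is from \cite[Section 4.5]{levin}.

Let $\Proj$ be the $D$-orthogonal projection onto $\cW$, and put $g(Q)=\Sigma^{-1}\Phi^\top D\cH(Q)$, so that $\Phi g(Q)=\Proj\cH(Q)$. Since $\Proj$ is nonexpansive in the $D$-weighted norm,
\begin{equation}\label{eq:g}
\|g(Q)\|_2\le\|\cH(Q)\|_\infty/\sqrt\lambda,\qquad \|g(Q)-g(Q')\|_2\le\|Q-Q'\|_\infty/\sqrt\lambda .
\end{equation}

\section{Algorithm and Finite-Sample Guarantees}
We first describe the algorithm and then state the upper and lower bounds. All proofs are in the Appendix.

\subsection{Convergent Algorithm Design}
Let $\epsilon_j=2^{-j}r$ for $j\ge0$. At level $j\ge1$, a \emph{base learner} $\mathcal B_j$ maps a block of $N_j$ consecutive transitions to a vector in $\mathbb R^d$. Algorithm \ref{alg:main} runs $\mathcal B_j$ on every block and averages the results. Each result may change the estimate of the previous level by at most $2\epsilon_j$.

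\begin{algorithm}[h]\caption{$Q$-Learning with Multilevel Truncated Averaging}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a trajectory of $n$ transitions, base learners $\mathcal B_j$ with block lengths $N_j$
\STATE Set $Q^{(0)}=0$, and let $J\ge0$ be the largest integer with $N_1,\dots,N_J\le n$
\FOR{$j=1,\dots,J$}
\STATE Cut the trajectory into $m_j=\lfloor n/N_j\rfloor$ consecutive blocks of length $N_j$
\STATE Let $\theta_{j,i}$ be the output of $\mathcal B_j$ on block $i$
\STATE $Q^{(j)}(x)=Q^{(j-1)}(x)+\frac1{m_j}\sum_{i=1}^{m_j}\clip_{2\epsilon_j}\big([\phi(x)^\top\theta_{j,i}]_0^r-Q^{(j-1)}(x)\big)$
\ENDFOR
\STATE \textbf{Output:} $\hat Q_n=Q^{(J)}$
\end{algorithmic}
\end{algorithm}

Our main base learner is Algorithm \ref{alg:base}, which replays its block at each target update. Its parameters are
\[
T_j=\lceil3r(j+3)\rceil,\qquad N_j=\Big\lceil\frac{C_0\,d\,L_j^2\,(r^2+\tau)\,4^j}{\lambda}\Big\rceil,\qquad L_j=j+\log_2\frac{r\tau}{\lambda},
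\]
where $C_0\ge1$ is a sufficiently large universal constant.

\begin{algorithm}[h]\caption{Base Learner: Target Network, Truncation, and Replay}\label{alg:base}
\begin{algorithmic}[1]
\STATE \textbf{Input:} transitions $(X_k,S_{k+1})$ and their rewards, $0\le k<N=N_j$
\STATE Set $\theta_0=0$ and $\hat\Sigma=\frac1N\sum_k\phi(X_k)\phi(X_k)^\top$. If $\lambda_{\min}(\hat\Sigma)<\lambda/2$, output $0$ and stop
\FOR{$t=0,\dots,T_j-1$}
\STATE $\theta_{t+1}=\hat\Sigma^{-1}\frac1N\sum_k\phi(X_k)\big(\mathcal R(X_k)+\gamma\max_a\clip_{3r}(\phi(S_{k+1},a)^\top\theta_t)\big)$
\ENDFOR
\STATE \textbf{Output:} $\theta_{T_j}$
\end{algorithmic}
\end{algorithm}

The output $\hat Q_n$ is stored through the vectors $\theta_{j,i}$, and line 6 of Algorithm \ref{alg:main} is evaluated only at queried pairs. No $|\cX|$-dimensional object is formed. Training takes $\tO(n(d^2+rd|\mathcal A|))$ operations. The algorithm needs neither a target accuracy nor the approximation error.

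\subsection{Finite-Sample Guarantees}
Let $\mathrm{err}(Q)=\|\clip_r(\Proj\cH(Q))-\cH(Q)\|_\infty$, and define
\[
\cE=\sup_{Q\in\cW,\ \|Q\|_\infty\le r}\mathrm{err}(Q),\qquad
\cE^+=\sup_{\theta\in\mathbb R^d}\mathrm{err}(\clip_r(\Phi\theta))\ \ge\ \cE .
\]
Let $d_0=\min\{d,1+\log|\cX|\}$. The letter $C$ denotes universal constants, and $\tO$ hides logarithmic factors that do not involve $|\cX|$.

\begin{remark}
We compare with the arXiv version of \cite{ccm}, and two details matter. First, its Theorem 3.1 is stated with $\cE_{\text{approx}}=\cE$. Its proof bounds $\mathrm{err}$ at truncated iterates, which need not lie in $\cW$, so the quantity it controls is $\cE^+$. This can be far larger than $\cE$ (Proposition \ref{prop:negative}). Second, its bound calls for $\tO(r)$ inner loops of length $\tO(\tau r^4\lambda^{-3}\epsilon^{-2})$ each. The total is therefore of order $r^5$, although $r^4$ is reported there.
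\end{remark}

\begin{theorem}\label{thm:main}
Let $\gamma\ge1/2$, and run Algorithm \ref{alg:main} with Algorithm \ref{alg:base}. There is a deterministic $\bar Q\in[0,r]^{\cX}$, depending only on the MDP, $\Phi$, $\pi_b$, $\lambda$, and $\tau$, with the following properties.
\begin{enumerate}
\item[(1)] From every initial state, $\hat Q_n\to\bar Q$ almost surely. For $n\ge2$ and $\delta\in(0,1)$, let $u=\log(2n/\delta)+\min\{\log|\cX|,d\log(3n^2)\}$. With probability at least $1-\delta$,
\[
\|\hat Q_n-\bar Q\|_\infty\le C\log^2\Big(\frac{nr\tau}\lambda\Big)\sqrt{\frac{du}{\lambda n}}\,
\bigg(\underbrace{\frac1{(1-\gamma)^2}}_{E_1:\text{ transition noise}}+\underbrace{\frac{\sqrt\tau}{1-\gamma}}_{E_2:\text{ mixing}}\bigg).
\]
\item[(2)] The limit satisfies
\[
\|\bar Q-Q^*\|_\infty\le\underbrace{(1+16\cE)\frac{\cE}{1-\gamma}}_{E_3:\text{ function approximation}} .
\]
The factor $1+16\cE$ can be dropped if $\cE\le1/4$ and $\|Q^*\|_\infty\le(1-2\cE)r$.
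\item[(3)] Suppose that $\cE\le1/4$ and that $\Proj\cH$ is a contraction on $(\cW,\|\cdot\|_\infty)$ with modulus at most $1-(1-\gamma)/3$. If $Q^\circ$ is its fixed point, then $\bar Q=[Q^\circ]_0^r$.
\end{enumerate}
In particular, the number of samples needed for $\E\|\hat Q_n-\bar Q\|_\infty\le\epsilon$ is
\[
\tO\left(\frac{d\,d_0}{\lambda\epsilon^2}\left[\frac1{(1-\gamma)^4}+\frac{\tau}{(1-\gamma)^2}\right]\right).
\]
\end{theorem}

The bound in part (1) tends to zero whatever the value of $\cE$, so the sample complexity is well defined. Since $dd_0\le\lambda^{-2}$, it improves on $\tO(\tau r^5\lambda^{-3}\epsilon^{-2})$ by at least a factor of $r$, up to logarithms.

The term $E_1$ comes from the randomness of the next state. The term $E_2$ comes from fluctuations in the visit frequencies, which move the projection when the function class is not complete. The term $E_3$ equals the error stated in \cite{ccm} up to second order, and vanishes under Bellman completeness. Part (3) identifies $\bar Q$ with the usual projected Bellman solution when that solution is stable.

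Convergence does not depend on replay. The next result uses the stochastic approximation algorithm of \cite{ccm} as the base learner.

\begin{theorem}\label{thm:online}
\begin{enumerate}
\item[(1)] Let $\gamma\in(0,1)$, and let $\mathcal B_j$ be Algorithm 1 of \cite{ccm}, tuned as in Appendix \ref{ap:online}. Then $\hat Q_n$ converges almost surely to a deterministic $\bar Q$ with $\|\bar Q-Q^*\|_\infty\le\cE^+/(1-\gamma)$. We have $\E\|\hat Q_n-\bar Q\|_\infty\le\epsilon$ after $\tO(d_0\tau r^5\lambda^{-3}\epsilon^{-2})$ samples.
\item[(2)] Let $\gamma\ge1/2$ and $\kappa\in(0,1]$. Recursion \eqref{eq:param} in Appendix \ref{ap:online} makes one pass and stores $\mathcal O(d)$ numbers. There is a deterministic $\bar\theta$ such that its output satisfies $\E\|\hat\theta_n-\bar\theta\|_2\le\epsilon$ after $\tO(\tau r^7\kappa^{-2}\lambda^{-5}\epsilon^{-2})$ samples. Its outputs on successive stretches of lengths $2,4,8,\dots$ converge to $\bar\theta$ almost surely. If $\cE\le1/4$, then $\|\Phi\bar\theta-Q^*\|_\infty\le(1+\kappa)E_3$.
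\end{enumerate}
\end{theorem}

Finally, no other choice of limit gives a better rate than Theorem \ref{thm:main}, apart from dimension factors and logarithms.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$, $\tau\ge5$, $\lambda\le(1-\gamma)/24$, and $\epsilon\le r/36$. Let $\mathfrak M$ be the class of instances with three states, two actions, and $d=2$ that satisfy Assumption \ref{as:MC} and admit the bounds $\lambda$ and $\tau$. Let $M\mapsto\bar Q_M$ be any map on $\mathfrak M$ such that $\bar Q_M=Q^*$ whenever $\cE=0$. Suppose that an estimator based on $n$ transitions is within $\epsilon$ of $\bar Q_M$ in $\|\cdot\|_\infty$ with probability at least $2/3$, for every $M\in\mathfrak M$. Then
\[
n\ge\frac1{C\lambda\epsilon^2}\left[\frac1{(1-\gamma)^4}+\frac{\tau}{(1-\gamma)^2}\right].
\]
\end{theorem}

On complete instances alone, the mixing time need not multiply $\epsilon^{-2}$ \cite{agarwal}. The second term is thus the price of converging on the other instances as well.

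\section{The Reason that Truncated Averaging Makes $Q$-Learning Converge}
\textbf{Summary.} Section \ref{sec:neg} shows that the truncated projected Bellman equation cannot supply the limit. Section \ref{sec:avg} constructs a different limit. Section \ref{sec:level} explains why our base learner truncates at $3r$.

\subsection{Insufficiency of Target Network and Truncation}\label{sec:neg}
With exact inner loops, the algorithm of \cite{ccm} is the fixed-point iteration, started at $0$, for
\begin{equation}\label{eq:TPBE}
Q=\clip_r(\Proj\cH(Q)).
\end{equation}
The projection error may be uniformly small and still have a steep slope. The following example uses two maxima to create such an error.

\begin{example}\label{ex}
Fix $\gamma\in(0,1)$, $h\in(0,1/8]$, $\sigma\in\{-1,1\}$, and $\beta\in[-2,2]$, and let $w=\gamma/8$. There are six states $o,z,x_\pm,y_\pm$ and three actions. Transitions and rewards do not depend on the action.
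\begin{itemize}
\item State $o$ moves to each of $x_\pm$ with probability $h/2$, and otherwise stays.
\item State $x_\pm$ moves to $y_{\pm\sigma}$, $z$, and $o$ with probabilities $1/2$, $(1\pm\beta h)/4$, and $(1\mp\beta h)/4$.
\item States $z$ and $y_\pm$ move to $o$. The reward is $1$ at $z$ and $0$ elsewhere.
\end{itemize}
The features are $\phi(o,\cdot)=0$, $\phi(z,\cdot)=(1,0,0)$, and $\phi(x_\pm,\cdot)=(0,1,\pm w)$. At $y_\pm$, the three actions have features $0$, $(\pm h,0,1)$, and $-(\pm h,0,1)$, and $\pi_b$ plays them with probabilities $1-2w^2$, $w^2$, and $w^2$. Elsewhere $\pi_b$ is uniform. Halving all features gives $\|\phi\|_1\le1$ without changing $\cW$.
\end{example}

\begin{proposition}\label{prop:negative}
In Example \ref{ex}, $\cE\le5hr$ and $\cE^+\ge3r/4$. The same $\lambda$ and $\tau$ are valid for all $\beta$. Moreover:
\begin{enumerate}
\item[(1)] For $\sigma=1$ and $\beta=0$, Eq.~\eqref{eq:TPBE} has three solutions.
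\item[(2)] For $\sigma=-1$ and $\beta=1/2$, it has one solution, but the iteration from $0$ does not converge.
\item[(3)] For $\sigma=1$, choose any solution $\bar Q_\beta$ for each $\beta$. There is no $n$ for which an estimator based on $n$ transitions is within $h/4$ of $\bar Q_\beta$ with probability at least $2/3$ for all $\beta$.
\end{enumerate}
\end{proposition}

\subsection{Introducing Truncated Averaging}\label{sec:avg}
Averaging runs of one fixed length converges, but retains the bias of that length. Longer runs remove the bias, but nothing forces their means to settle. Algorithm \ref{alg:main} combines all lengths. Let $\vartheta_j$ be the output of $\mathcal B_j$ on a block started from $\mu$, and let $Y_j=[\Phi\vartheta_j]_0^r$. The population version of the algorithm is the deterministic recursion
\begin{equation}\label{eq:Z}
Z_0=0,\qquad Z_j=Z_{j-1}+\E\big[\clip_{2\epsilon_j}(Y_j-Z_{j-1})\big].
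\end{equation}

\begin{proposition}\label{prop:outer}
Suppose that $N_j\ge\max\{\tau,4^j\}$ and that every output of $\mathcal B_j$ has Euclidean norm at most $rN_j$.
\begin{enumerate}
\item[(1)] The limit $\bar Q=\lim_jZ_j$ exists, lies in $[0,r]^{\cX}$, and satisfies $\|Z_j-\bar Q\|_\infty\le2\epsilon_j$.
\item[(2)] Let $x\in\cX$, and let $I$ be a closed interval that meets $[0,r]$. If $\E[\dist(Y_j(x),I)]\le\epsilon_j$ for all $j\ge1$, then $\bar Q(x)\in I$.
\item[(3)] Let $n$, $\delta$, and $u$ be as in Theorem \ref{thm:main}. From any initial state, with probability at least $1-\delta$,
\[
\|\hat Q_n-\bar Q\|_\infty\le60\sqrt{\frac un}\sum_{j=1}^{J+1}\epsilon_j\sqrt{N_j}.
\]
\end{enumerate}
\end{proposition}

By part (2), any error interval attained by the base learners contains the limit, although the algorithm does not know that interval. In part (3), level $j$ has only about $n/N_j$ runs, but each has influence at most $2\epsilon_j$. When $N_j$ is of order $\epsilon_j^{-2}$, every level contributes $\tO(n^{-1/2})$. The base learner itself does not have to be stable under perturbations of its data.

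\subsection{Choosing the Truncation Level}\label{sec:level}
An active truncation takes the target out of $\cW$, where $\cE$ gives no control. The next lemma shows that for small $\cE$ the untruncated iteration already moves toward a neighborhood of $Q^*$. Truncation at $3r$ is then active only on atypical blocks.

Let $\Delta(Q)=\Proj\cH(Q)-\cH(Q)$ and $\rho=1-1/(3r)$. Let $b=r\cE$ if $\|Q^*\|_\infty\le(1-2\cE)r$, and $b=(1+16\cE)r\cE$ otherwise. Define the convex function
\[
f(\theta)=(\|\Phi\theta-Q^*\|_\infty-b)_+ .
\]

\begin{lemma}\label{le:drift}
Let $\gamma\ge1/2$, $\cE\le1/4$, and $r_0=(1-\cE)r$. For every $\theta\in\mathbb R^d$,
\[
\|\Delta(\Phi\theta)\|_\infty\le\cE+\frac{2\cE}{r_0}(\|\Phi\theta\|_\infty-r_0)_+,\qquad f(g(\Phi\theta))\le\rho f(\theta).
\]
\end{lemma}

\section{Conclusion and Future Work}
Multilevel truncated averaging turns the neighborhood guarantee of \cite{ccm} into convergence to a deterministic point. With replay, the sample complexity is optimal up to logarithms and dimension factors in the range covered by Theorem \ref{thm:lower}. Three questions remain. The first is the optimal dependence on $d$. The second is whether $\mathcal O(d)$ memory suffices for the optimal rate. The third is whether the inputs $\lambda$ and $\tau$, on which our limit can depend when $\cE>0$, can be removed.

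\appendix
\section{Proof of Theorem \ref{thm:main}}

\subsection{Analysis of the Averaging Loop (Proof of Proposition \ref{prop:outer})}

\begin{lemma}\label{le:blocks}
Let $W_1,\dots,W_m$ be consecutive blocks of length $N\ge\tau$, started from any state. Let $F$ be a vector-valued function of a block with $\|F\|_2\le c$. Put $F_i=F(W_i)-\E_\mu F$, where $\E_\mu$ refers to a stationary block. Then $\E\|\frac1m\sum_iF_i\|_2\le5c/\sqrt m$. If $F$ is scalar and $u\ge1$, then $|\frac1m\sum_iF_i|\le19c\sqrt{u/m}$ with probability at least $1-2e^{-u}$.
\end{lemma}
\begin{proof}
Let $\mathcal F_i$ be the history up to the last state of block $i$. Block $i+k$ starts $(k-1)N$ steps later. So \eqref{eq:basic} gives $\|\E[F_{i+k}|\mathcal F_i]\|_2\le2c\,2^{-(k-1)}$ for $k\ge1$, and these bounds sum to $4c$. Hence $\E\|\sum_iF_i\|_2^2\le m(4c^2+2\cdot2c\cdot4c)=20mc^2$, which gives the first claim.

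For the second, let $M_i=\E[\sum_lF_l|\mathcal F_i]$. Then $|M_0|\le4c$ and $|M_i-M_{i-1}|\le2c+4c+4c$. By Azuma's inequality, $|M_m|\le4c+10c\sqrt{2mu}\le19c\sqrt{mu}$ with probability at least $1-2e^{-u}$.
\end{proof}

We use the identity
\begin{equation}\label{eq:median}
z+\clip_c(y-z)=\mathrm{median}\{z-c,\,y,\,z+c\}.
\end{equation}
This number lies between $y$ and any point of $[z-c,z+c]$. It is also $1$-Lipschitz in $(y,z)$ for the maximum norm.

\emph{Part (1).} By \eqref{eq:median} and induction, $Z_j$ and $Q^{(j)}$ take values in $[0,r]$. Also $\|Z_i-Z_{i-1}\|_\infty\le2\epsilon_i$, and $\sum_{i>j}2\epsilon_i=2\epsilon_j$.

\emph{Part (2).} We show by induction that $\dist(Z_j(x),I)\le\epsilon_j$. This holds for $j=0$ because $\epsilon_0=r$. Suppose it holds for $j-1$, and let $z=Z_{j-1}(x)$. Since $\epsilon_{j-1}=2\epsilon_j$, the window $[z-2\epsilon_j,z+2\epsilon_j]$ contains a point of $I$. The number $z+\clip_{2\epsilon_j}(Y_j(x)-z)$ lies between that point and $Y_j(x)$, so it is no farther from $I$ than $Y_j(x)$ is. By Jensen's inequality,
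\[
\dist(Z_j(x),I)\le\E[\dist(Y_j(x),I)]\le\epsilon_j .
\]
Letting $j\to\infty$ proves the claim.

\emph{Part (3).} In line 6 of Algorithm \ref{alg:main}, replace $Q^{(j-1)}$ by $Z_{j-1}$. The Lipschitz property of \eqref{eq:median} gives
\[
|Q^{(j)}(x)-Z_j(x)|\le|Q^{(j-1)}(x)-Z_{j-1}(x)|+|U_j(x)|,
\]
where
\[
U_j(x)=\frac1{m_j}\sum_i\clip_{2\epsilon_j}\big([\phi(x)^\top\theta_{j,i}]_0^r-Z_{j-1}(x)\big)-\E\big[\clip_{2\epsilon_j}(Y_j(x)-Z_{j-1}(x))\big].
\]
Since $Z_{j-1}$ is deterministic, Lemma \ref{le:blocks} applies to $U_j(x)$, even though the levels share data.

Choose $\cX_0\subseteq\cX$ whose features form an $n^{-2}$-net of $\phi(\cX)$ in $\|\cdot\|_2$, with $|\cX_0|\le\min\{|\cX|,(3n^2)^d\}$. Note that $m_j\ge n/(2N_j)$ and $J\le n$. By a union bound, with probability at least $1-\delta$,
\[
|U_j(x)|\le38\epsilon_j\sqrt{u/m_j}\le54\,\epsilon_j\sqrt{uN_j/n}\qquad\text{for all }j\le J,\ x\in\cX_0 .
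\]
By \eqref{eq:median} and induction, $Q^{(J)}(x)$ and $Z_J(x)$ are $rn$-Lipschitz functions of $\phi(x)$. Passing from $\cX_0$ to $\cX$ therefore costs at most $2r/n\le2\epsilon_1\sqrt{N_1/n}$. Finally, $N_{J+1}>n$ gives $\|Z_J-\bar Q\|_\infty\le4\epsilon_{J+1}\sqrt{N_{J+1}/n}$. Adding these bounds and using $u\ge1$ proves the claim. \qed

\subsection{Analysis of the Target Updates (Proof of Lemma \ref{le:drift})}
Let $Q\in\cW$ with $\|Q\|_\infty<r_0$. Since $\gamma r\ge1$, we have $\|\cH(Q)\|_\infty<r-\gamma r\cE\le r-\cE$. By the definition of $\cE$, it follows that $\|\clip_r(\Proj\cH(Q))\|_\infty<r$. The truncation is thus inactive, and $\|\Delta(Q)\|_\infty\le\cE$. By continuity, this bound also holds when $\|Q\|_\infty=r_0$.

Now let $\|Q\|_\infty=Mr_0$ with $M>1$. Since $V_Q=MV_{Q/M}$, we have
\[
\Delta(Q)=M\Delta(Q/M)-(M-1)\Delta(0).
\]
Hence $\|\Delta(Q)\|_\infty\le(2M-1)\cE$, which is the first claim.

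It follows that $\|\Proj\cH(Q)-Q^*\|_\infty\le\Psi(\|Q-Q^*\|_\infty)$ for $Q\in\cW$, where
\[
\Psi(y)=\gamma y+\cE+\frac{2\cE}{r_0}(\|Q^*\|_\infty+y-r_0)_+ .
\]
The function $\Psi$ is nondecreasing, with slope at most $\gamma+2/(3r)=\rho$. So it suffices to check that $\Psi(b)\le b$. If $\|Q^*\|_\infty\le(1-2\cE)r$, then $\Psi(b)=\gamma r\cE+\cE=b$. Otherwise, $\|Q^*\|_\infty\le r$ gives
\[
\Psi(b)-b\le\frac{\cE(1+\cE)-(1-3\cE)b/r}{1-\cE}=-\frac{12\cE^2(1-4\cE)}{1-\cE}\le0 .\qquad\qed
\]

Let $\Theta=\{\theta:\|\Phi\theta\|_\infty\le3r\}$.

\begin{lemma}\label{le:perturbed}
Let $\gamma\ge1/2$ and $\cE\le1/4$. Given $\theta_0=0,\theta_1,\dots,\theta_T$, put $e_{t+1}=\theta_{t+1}-g(\clip_{3r}(\Phi\theta_t))$. Suppose that $\|e_{t+1}\|_2\le1/4$ for every $t<T$ with $\theta_t\in\Theta$. Then all $\theta_t$ lie in $\Theta$, and
\[
f(\theta_T)\le\rho^Tr+\sum_{t=1}^T\rho^{T-t}\|e_t\|_2 .
\]
\end{lemma}
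\begin{proof}
We show by induction that $\|\Phi\theta_t-Q^*\|_\infty\le2r$, which is clear for $t=0$. If it holds for $t$, then $\theta_t\in\Theta$ and the truncation is inactive. Lemma \ref{le:drift} and $b\le5r/4$ give
\[
\|\Phi\theta_{t+1}-Q^*\|_\infty\le b+\rho(2r-b)+\tfrac14=2r-\tfrac{2r-b}{3r}+\tfrac14\le2r .
\]
The same lemma gives $f(\theta_{t+1})\le\rho f(\theta_t)+\|e_{t+1}\|_2$. Iterate this from $f(0)\le r$.
\end{proof}

\subsection{Analysis of the Regression}
Let $\hat g(\theta)$ be the right-hand side of line 4 of Algorithm \ref{alg:base} when $\theta_t=\theta$.

\begin{lemma}\label{le:regression}
Let $\gamma\ge1/2$, $\cE\le1/4$, $\eta=2^{-j}/6$, and $\delta_j=2^{-j}/4$. On a stationary block of length $N=N_j$, with probability at least $1-\delta_j$,
\[
\hat\Sigma\succeq\Sigma/2\qquad\text{and}\qquad\sup_{\theta\in\Theta}\|\hat g(\theta)-g(\Phi\theta)\|_2\le\eta .
\]
\end{lemma}
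\begin{proof}
\emph{Reformulation.} Let $\psi=\Sigma^{-1/2}\phi$, so that $\|\psi\|_2\le\lambda^{-1/2}$ and $\E_D[\psi\psi^\top]=I$. Write $\psi_k=\psi(X_k)$ and $\hat S=\frac1N\sum_k\psi_k\psi_k^\top$. For $\theta\in\Theta$, define
\[
\xi_k(\theta)=\mathcal R(X_k)+\gamma V_{\Phi\theta}(S_{k+1})-\cH(\Phi\theta)(X_k),\qquad
G(\theta)=\frac1N\sum_k\psi_k\big(\xi_k(\theta)-\Delta(\Phi\theta)(X_k)\big).
\]
Whenever $\hat S$ is invertible,
\begin{equation}\label{eq:ls}
\hat g(\theta)-g(\Phi\theta)=\Sigma^{-1/2}\hat S^{-1}G(\theta).
\end{equation}
The factor multiplying $\psi_k$ in $G$ equals $\mathcal R(X_k)+\gamma V_{\Phi\theta}(S_{k+1})-\phi(X_k)^\top g(\Phi\theta)$. By \eqref{eq:g}, $G$ is therefore $(2/\lambda)$-Lipschitz from $\|\Phi\,\cdot\,\|_\infty$ to $\|\cdot\|_2$.

\emph{Nets and constants.} Let $\mathcal V$ be a $1/4$-net of the unit sphere with $|\mathcal V|\le9^d$. Let $\Theta_0\subseteq\Theta$ be an $(\eta\lambda^{3/2}/8)$-net for $\|\Phi\,\cdot\,\|_\infty$ with $|\Theta_0|\le(1+48r/(\eta\lambda^{3/2}))^d$. Set
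\[
q=1+\tau\lceil\log_2(4N/\delta_j)\rceil,\qquad \ell=\log(8q|\mathcal V||\Theta_0|/\delta_j),\qquad\zeta=\frac{(q+r^2)\ell}{\lambda N}.
\]
Since $d\le1/\lambda$, we have $q\le C(1+\log C_0)\tau L_j$ and $\ell\le C(1+\log C_0)dL_j$, with $C$ independent of $C_0$. Thus $\zeta\le C4^{-j}(1+\log C_0)^2/C_0$. Fix $C_0$ so that $\sqrt\zeta\le\eta/128$. In particular $N\ge q$.

\emph{Visit frequencies.} We use blocking, as in \cite{yu}. Split the times into residue classes modulo $q$. Each class has at least $N/(2q)$ elements. By \eqref{eq:basic}, each class can be coupled with an i.i.d.\ sample from $D$, and the failure probabilities of these couplings sum to at most $\delta_j/4$.

Let $F$ have $D$-mean zero, variance at most $s^2$, and $|F|\le M$. Apply Bernstein's inequality in each class. Outside the coupling failures and an event of probability $2qe^{-\ell}$,
\[
\Big|\frac1N\sum_kF(X_k)\Big|\le2s\sqrt{\frac{q\ell}N}+\frac{2Mq\ell}N\le2s\sqrt{\lambda\zeta}+2M\lambda\zeta .
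\]
We apply this to two families, for $v\in\mathcal V$ and $\theta\in\Theta_0$.
\begin{itemize}
\item For $F=(v^\top\psi)^2-1$, take $s^2=M=1/\lambda$. The average is at most $4\sqrt\zeta\le1/4$ in absolute value. Hence $\|\hat S-I\|_2\le1/2$, and so $\hat\Sigma\succeq\Sigma/2$.
\item For $F=v^\top\psi\,\Delta(\Phi\theta)$, the mean is zero by orthogonality. Lemma \ref{le:drift} gives $\|\Delta(\Phi\theta)\|_\infty\le7\cE<2$, so take $s=2$ and $M=2/\sqrt\lambda$. The average is at most $8\sqrt{\lambda\zeta}$ in absolute value.
\end{itemize}

\emph{Transition noise.} Given the history up to $X_k$, the variable $\xi_k(\theta)$ is centered and lies in an interval of length $6r$. Let $a_k=v^\top\psi_k$. By Hoeffding's lemma, $\exp(t\sum_{k<i}a_k\xi_k-\frac92t^2r^2\sum_{k<i}a_k^2)$ is a supermartingale in $i$ for each real $t$. Consequently,
\[
\mathbb P\Big(\Big|\sum_ka_k\xi_k(\theta)\Big|>6r\sqrt{N\ell},\ \ \sum_ka_k^2\le2N\Big)\le2e^{-\ell}.
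\]
The condition $\sum_ka_k^2\le2N$ holds when $\|\hat S-I\|_2\le1/2$. Also $6r\sqrt{\ell/N}\le6\sqrt{\lambda\zeta}$.

\emph{Combining the bounds.} The total failure probability is at most $\delta_j/4+6q|\mathcal V||\Theta_0|e^{-\ell}=\delta_j$. On the remaining event, $|v^\top G(\theta)|\le14\sqrt{\lambda\zeta}\le\eta\sqrt\lambda/8$ on $\mathcal V\times\Theta_0$. Thus $\|G\|_2\le\eta\sqrt\lambda/4$ on $\Theta_0$, and by the Lipschitz bound $\|G\|_2\le\eta\sqrt\lambda/2$ on $\Theta$. The claim follows from \eqref{eq:ls} and $\|\Sigma^{-1/2}\hat S^{-1}\|_2\le2/\sqrt\lambda$.
\end{proof}

\subsection{Putting Together}
The regression targets in Algorithm \ref{alg:base} are bounded by $3r$. So its output always has norm at most $3r\sqrt{2/\lambda}\le rN_j$. Proposition \ref{prop:outer} applies and defines $\bar Q$.

\emph{Part (1).} We have $J\le\log_4n$ and $\epsilon_j\sqrt{N_j}\le CrL_j\sqrt{d(r^2+\tau)/\lambda}$. Substituting into Proposition \ref{prop:outer}(3) gives the bound. Taking $\delta=n^{-2}$ and using the Borel--Cantelli lemma gives almost sure convergence. Taking $\delta=1/n$ and using $\|\hat Q_n-\bar Q\|_\infty\le r$ gives the sample complexity.

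\emph{Part (2).} If $\cE>1/4$, then $E_3>r$ and there is nothing to prove. Let $\cE\le1/4$, and note that $\rho^{T_j}\le e^{-j-3}\le2^{-j}/12$. On the event of Lemma \ref{le:regression}, Lemma \ref{le:perturbed} applies and all $\|e_t\|_2\le\eta$. Therefore $f(\vartheta_j)\le\rho^{T_j}r+3r\eta\le3\epsilon_j/4$.

Let $I=[Q^*(x)-b,Q^*(x)+b]$. Since $\dist(Y_j(x),I)\le\min\{f(\vartheta_j),r\}$, we obtain
\[
\E[\dist(Y_j(x),I)]\le3\epsilon_j/4+r\delta_j=\epsilon_j .
\]
Proposition \ref{prop:outer}(2) gives $|\bar Q(x)-Q^*(x)|\le b$ for every $x$.

\emph{Part (3).} By Lemma \ref{le:drift}, $f$ vanishes at the parameter of $Q^\circ$, so $\|Q^\circ\|_\infty\le r+b\le3r$. On the same event as above, contraction gives $\|\Phi\vartheta_j-Q^\circ\|_\infty\le3r\rho^{T_j}+3r\eta\le3\epsilon_j/4$. Repeat the last step with $I=\{[Q^\circ(x)]_0^r\}$. \qed

\section{Proof of Theorem \ref{thm:online}}\label{ap:online}
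Algorithm 1 of \cite{ccm} starts from the target $\theta_0=0$ and performs $T$ target updates, using $N=TK$ transitions. To obtain $\theta_{t+1}$, it starts from $v=0$ and makes $K$ steps
\[
v\leftarrow v+\alpha\phi(X_k)\big(\mathcal R(X_k)+\gamma\max_a\clip_c(\phi(S_{k+1},a)^\top\theta_t)-\phi(X_k)^\top v\big)
\]
with $c=r$. Let $e_{t+1}=\theta_{t+1}-g(\clip_c(\Phi\theta_t))$, and let $t_\alpha\le\tau\lceil\log_2(1/\alpha)\rceil$ be the mixing time with precision $\alpha$.

We use the inner-loop bound of \cite[Appendix B.2]{ccm}, which is derived from \cite[Corollary 2.1]{chen}. If $\alpha(t_\alpha+1)\le\lambda/(130r^2)$ and $K\ge t_\alpha+1$, then for every target and starting state,
\[
\E\|e_{t+1}\|_2^2\le\frac{4r^2}\lambda(1-\lambda\alpha)^{K-t_\alpha-1}+\frac{520r^2}{\lambda^2}\alpha(t_\alpha+1).
\]
For $c=3r$, dividing rewards and parameters by $3$ gives the same bound multiplied by $9$. In both cases, for any $\eta\in(0,1]$ we can therefore choose $\alpha$ and $K$ such that
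\begin{equation}\label{eq:inner}
\E\|e_t\|_2^2\le\eta^2\ \text{ for all }t,\qquad \tau\eta^{-2}\le K=\tO(\tau r^2\lambda^{-3}\eta^{-2}).
\end{equation}

\subsection{Proof of Part (1)}
At level $j$, take $c=r$, $T=\lceil r(j+1)\rceil$, and $\eta=2^{-j-1}$. Each inner step increases $\|v\|_2$ by at most $\alpha r$, so Proposition \ref{prop:outer} applies. With $Q_t=\clip_r(\Phi\theta_t)$, the triangle inequality gives
\[
\|Q_{t+1}-Q^*\|_\infty\le\gamma\|Q_t-Q^*\|_\infty+\cE^++\|e_{t+1}\|_2 .
\]
Hence $\E(\|Q_T-Q^*\|_\infty-r\cE^+)_+\le\gamma^Tr+r\eta\le\epsilon_j$. Since $Y_j=[Q_T]_0^r$, Proposition \ref{prop:outer}(2) gives $\|\bar Q-Q^*\|_\infty\le r\cE^+$. Finally, $\epsilon_j^2N_j=\tO(\tau r^5\lambda^{-3})$ for $j\le1+\log_4n$. The rate and almost sure convergence follow as in Theorem \ref{thm:main}(1). \qed

\subsection{Proof of Part (2)}
\emph{The algorithm.} At level $j$, take $c=3r$, $T=T_j$, and $\eta=2^{-j}\sqrt\lambda/(16T)$, so that $N_j=\tO(4^j\tau r^5\lambda^{-4})$. Let $\Lambda=96/\kappa$ and $c_j=\Lambda\epsilon_j/\sqrt\lambda$. Let $\Pi_j$ be the Euclidean projection onto the centered ball of radius $c_j$.

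Put $n'=\lfloor n/\log_2n\rfloor$, and let $J$ be the largest integer with $N_1,\dots,N_J\le n'$. Then $Jn'\le n$. Process the levels in order, each on its own stretch of $n'$ transitions. With $m_j=\lfloor n'/N_j\rfloor$ and $\theta^{(0)}=0$, compute
\begin{equation}\label{eq:param}
\theta^{(j)}=\theta^{(j-1)}+\frac1{m_j}\sum_{i=1}^{m_j}\Pi_j(\theta_{j,i}-\theta^{(j-1)}),\qquad\hat\theta_n=\theta^{(J)} .
\end{equation}
The sum can be accumulated online, so $\mathcal O(d)$ memory suffices.

\emph{Convergence.} Define $z_0=0$ and $z_j=z_{j-1}+\E[\Pi_j(\vartheta_j-z_{j-1})]$. Then $\bar\theta=\lim_jz_j$ exists, and $\|z_j-\bar\theta\|_2\le c_j$. The map $z\mapsto z+\Pi_j(\theta-z)=\theta-(I-\Pi_j)(\theta-z)$ is nonexpansive. Arguing as for Proposition \ref{prop:outer}(3), with the vector bound of Lemma \ref{le:blocks}, we get from any initial state
\[
\E\|\hat\theta_n-\bar\theta\|_2\le c_J+\sum_{j=1}^J\frac{5c_j}{\sqrt{m_j}}\le8\sum_{j=1}^{J+1}c_j\sqrt{\frac{N_j}{n'}}=\tO\left(\sqrt{\frac{\tau r^7}{\kappa^2\lambda^5n}}\right).
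\]
These bounds are summable over $n=2^k$, which gives almost sure convergence.

\emph{Accuracy of the base learner.} Let $\cE\le1/4$. By \eqref{eq:inner}, the event $\max_t\|e_t\|_2\le1/4$ fails with probability at most $16T\eta^2$. On this event we use Lemma \ref{le:perturbed}. Off it, \eqref{eq:g} gives $f(\vartheta_j)\le4r/\sqrt\lambda+\|e_T\|_2$. Therefore
\[
\E f(\vartheta_j)\le\rho^Tr+3r\eta+\eta+64rT\eta^2/\sqrt\lambda\le\epsilon_j .
\]

\emph{Accuracy of the limit.} Write $f_j=f(z_j)$. We have $z_j=\E[(1-\chi)z_{j-1}+\chi\vartheta_j]$, where $\chi=\min\{1,c_j/\|\vartheta_j-z_{j-1}\|_2\}$. By \eqref{eq:basic},
\[
1-\chi\le\frac{\|\vartheta_j-z_{j-1}\|_2}{c_j}\le\frac{2b+f(\vartheta_j)+f_{j-1}}{\Lambda\epsilon_j}.
\]
Convexity of $f$ now gives
\begin{equation}\label{eq:frec}
f_j\le\epsilon_j+f_{j-1}\min\Big\{1,\frac{2b+\epsilon_j+f_{j-1}}{\Lambda\epsilon_j}\Big\}.
\end{equation}
Let $j_0$ be the first $j\ge0$ with $\epsilon_j<16b/\Lambda$, with $j_0=\infty$ if $b=0$. For $j<j_0$, we have $f_j\le2\epsilon_j$ by induction. Indeed, $f_0\le\epsilon_0$, and $f_{j-1}\le4\epsilon_j$ makes the ratio in \eqref{eq:frec} at most $1/8+5/96<1/4$. For $j\ge j_0$, the weaker bound $f_j\le f_{j-1}+\epsilon_j$ gives $f_j\le6\epsilon_{j_0}\le\kappa b$. In either case $f(\bar\theta)\le\kappa b$, so $\|\Phi\bar\theta-Q^*\|_\infty\le(1+\kappa)b$. \qed

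\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}
Call two instances \emph{linked} if the laws of their data are within $1/4$ in total variation. For linked instances $M$ and $M'$, the success event for $M$ has probability at least $2/3-1/4>1/3$ under $M'$. It therefore meets the success event for $M'$, and
\begin{equation}\label{eq:link}
\|\bar Q_M-\bar Q_{M'}\|_\infty\le2\epsilon .
\end{equation}
Below, the states are $0,1,2$, the actions are $a_1,a_2$, and the trajectory starts at $0$. We write $\delta_s$ for the point mass at $s$.

\subsection{The Horizon Term}
Let $p=24\lambda\le1-\gamma$ and $q\in[0,1/r]$. Put $\Gamma_1=(1-p)\delta_0+p\delta_1$ and $\Gamma_2=(1-q)\delta_2+q\Gamma_1$. Define
\[
\phi(0,\cdot)=\phi(2,a_1)=(1,0),\qquad\phi(1,\cdot)=(\tfrac12,\tfrac12),\qquad\phi(2,a_2)=(0,1).
\]
Let $P(\cdot|x)=\phi_1(x)\Gamma_1+\phi_2(x)\Gamma_2$ and $\mathcal R(x)=\phi_2(x)$. Then $\cH$ maps into $\cW$, so $\cE=0$. Let $\pi_b(a_2|2)=\iota\in(0,1/2]$, and let $\pi_b$ be uniform at the other states.

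Assumption \ref{as:MC} holds, and every row of $P_{\pi_b}$ dominates $\Gamma_1/2$. So the mixing time is at most $2$, $\mu(0)\ge1/4$, and $\mu(1)\ge p/2$. Consequently $v^\top\Sigma v\ge\frac p8(v_1^2+(v_1+v_2)^2)\ge\lambda\|v\|_2^2$, and the instance is in $\mathfrak M$.

For $\theta_2\ge\theta_1$, the Bellman equation for $\Phi\theta$ reads
\[
\theta_1=\gamma\big((1-p)\theta_1+p(\theta_1+\theta_2)/2\big),\qquad\theta_2=1+\gamma(1-q)\theta_2+q\theta_1 .
\]
It is solved by $\theta_1=\chi\theta_2$ and $\theta_2=1/(1-\gamma+q(\gamma-\chi))$, where $\chi=\gamma p/(2(1-\gamma)+\gamma p)\le1/3$. Thus $Q^*(2,a_2)=r$ for $q=0$, and $Q^*(2,a_2)\le r-qr^2/12$ in general. By \eqref{eq:link}, the instances with $q=0$ and $q=36\epsilon/r^2$ are not linked for any $\iota>0$.

At $\iota=0$, the two data laws differ only through transitions out of state $1$. That state is visited at most $np$ times in expectation. The Kullback--Leibler divergence from the law with $q=0$ is thus at most $-\frac{np}2\log(1-q^2)\le npq^2$. If $npq^2\le1/16$, Pinsker's inequality and continuity in $\iota$ would link the instances for small $\iota>0$. Therefore $n>1/(16pq^2)\ge r^4/(C\lambda\epsilon^2)$.

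\subsection{The Mixing Term}
Let $\beta=2/\tau$ and $p=4\lambda\beta$. For $\omega\in(0,\pi/2)$, put
\[
\Gamma_\omega=(1-p)\delta_0+p\cos^2(\omega)\,\delta_1+p\sin^2(\omega)\,\delta_2 .
\]
Define the instance $M(\omega,R_1,R_2)$ as follows. For $i=1,2$, the pair $(i,a_2)$ has feature $(0,1)$, pays $R_i\in\{0,1\}$, and stays at $i$. Every other pair has feature $(1,0)$, pays $0$, and moves according to $\Gamma_\omega$. Let $\pi_b(a_1|i)=\beta$ for $i=1,2$, and let $\pi_b$ be uniform at $0$.

Assumption \ref{as:MC} holds, and every row of $P_{\pi_b}$ dominates $\beta\Gamma_\omega$. Since $(1-\beta)^\tau<1/4$, the mixing time is at most $\tau$. The stationary mass $s$ of the feature $(0,1)$ solves $s=(1-\beta)(s+p(1-s))$, so
\[
s=\frac{4\lambda(1-\beta)}{1+4\lambda(1-\beta)}\in[\lambda,1/2].
\]
Hence $\Sigma=\mathrm{diag}(1-s,s)\succeq\lambda I$, and all these instances are in $\mathfrak M$. If $R_1=R_2$, then $\cH(\cW)\subseteq\cW$, because $V_Q(1)=V_Q(2)$ for $Q\in\cW$. In that case $\cE=0$ and $Q^*(1,a_2)=rR_1$.

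For small $\iota>0$, consider the path
\[
M(\iota,0,0),\quad M(\iota,0,1),\quad\dots,\quad M(\tfrac\pi2-\iota,0,1),\quad M(\tfrac\pi2-\iota,1,1),
\]
where only $\omega$ changes in the middle. The first two instances differ only in the reward at a state visited with probability at most $n\sin^2\iota$. So they are linked for small $\iota$, and so are the last two.

In the middle, the data are a fixed randomized function of $n$ independent draws from $\Gamma_\omega$. The Hellinger affinity of $\Gamma_\omega$ and $\Gamma_{\omega'}$ is $A=1-p+p\cos(\omega-\omega')\ge1-p(\omega-\omega')^2/2$. The total variation distance between the data laws is therefore at most $\sqrt{1-A^{2n}}\le\sqrt{np}\,|\omega-\omega'|$. Steps of size at most $1/(4\sqrt{np})$ are thus links, and the whole path needs at most $2\pi\sqrt{np}+3$ links.

Along the path, $\bar Q(1,a_2)$ moves from $0$ to $r$. By \eqref{eq:link}, $r\le2\epsilon(2\pi\sqrt{np}+3)$. Since $6\epsilon\le r/2$, we obtain
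\[
n\ge\frac{r^2}{64\pi^2p\,\epsilon^2}=\frac{\tau r^2}{512\pi^2\lambda\epsilon^2}.
\]
Averaging the two lower bounds proves the theorem. \qed

\section{Proof of Proposition \ref{prop:negative}}
We use the features before halving. Assumption \ref{as:MC} holds. With $m=\mu(x_\pm)=h\mu(o)/2$, we have $\mu(y_\pm)=\mu(z)=m/2$. Hence $m$ does not depend on $\beta$, and neither does
\[
\Sigma=m\,\mathrm{diag}(\tfrac12+2w^2h^2,\ 2,\ 4w^2).
\]
Every state moves to $o$ with probability at least $3/16$. So the same $\lambda$ and $\tau$ are valid for all $\beta$.

Let $Q=\clip_r(\Phi\theta)$, $H_\pm=\cH(Q)(x_\pm,\cdot)$, and $\nu=1/(1+4w^2h^2)\in(1/2,1)$. Since $V_Q(o)=0$, the function $\cH(Q)$ equals $1$ at $z$ and $0$ at $y_\pm$. Therefore $g_1(Q)=\nu$, $g_2(Q)=(H_++H_-)/2$, and
\begin{equation}\label{eq:g3}
g_3(Q)=\frac{H_+-H_-}{4w}=\sigma\big(V_Q(y_+)-V_Q(y_-)\big)+\beta hV_Q(z).
\end{equation}
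Here $V_Q(y_\pm)=\min\{|\theta_3\pm h\theta_1|,r\}$ and $V_Q(z)=\clip_r(\theta_1)$. In particular, $|g_3(Q)|\le4h|\theta_1|$, and $g(Q)$ does not depend on $\theta_2$.

\emph{Approximation errors.} If $\|\Phi\theta\|_\infty\le r$, then $|g_3|\le4hr$. The error $|\Delta(Q)|$ is at most $hr$ at $o$, at most $1-\nu\le h$ at $z$, at most $w|g_3|$ at $x_\pm$, and at most $|g_3|+h$ at $y_\pm$. Since $\|\cH(Q)\|_\infty\le r$, truncation can only reduce it. Thus $\cE\le5hr$.

For $\theta=(r/(2h),0,r/2)$, Eq.~\eqref{eq:g3} gives $|g_3|\ge3r/4$. At some pair in $y_+$ or $y_-$, the projection then has absolute value at least $3r/4$, while $\cH(Q)$ vanishes. Thus $\cE^+\ge3r/4$.

\emph{Reduction to one dimension.} Every solution of \eqref{eq:TPBE} is $\clip_r(\Phi\theta)$ with $\theta=g(Q)$. So $\theta_1=\nu$ and $\theta_3=h\nu t$ with $|t|\le4$. The same form holds for the iterates from $0$ after the first step, which gives $t=0$. For such $\theta$, there is no truncation at $y_\pm$ or $z$, and the second action at $y_+$ has value $h\nu(t+1)$. Eq.~\eqref{eq:g3} becomes
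\[
t\mapsto\beta+2\sigma\clip_1(t).
\]
The solutions of \eqref{eq:TPBE} correspond exactly to the fixed points of this map.

\emph{Part (1).} The fixed points are $-2$, $0$, and $2$.

\emph{Part (2).} The only fixed point is $1/6$. The orbit of $0$ is $0,\frac12,-\frac12,\frac32,-\frac32,\frac52,-\frac32,\frac52,\dots$

\emph{Part (3).} Let $t(\beta)$ be the fixed point that corresponds to $\bar Q_\beta$. Necessarily $t(-2)=-4$ and $t(2)=4$. Hence any grid from $-2$ to $2$ has adjacent points $\beta<\beta'$ with $t(\beta)\le0<t(\beta')$. A fixed point in $(-1,1)$ equals $-\beta$, which decreases in $\beta$, so these two values cannot both lie in $(-1,1)$. It follows that $t(\beta')-t(\beta)\ge1$, and
\[
\|\bar Q_\beta-\bar Q_{\beta'}\|_\infty\ge h\nu>h/2 .
\]
For fixed $n$, the law of the data is uniformly continuous in $\beta$. So adjacent points of a fine enough grid are linked in the sense of Appendix \ref{ap:lower}. An estimator with accuracy $\epsilon=h/4$ would then contradict \eqref{eq:link}. \qed

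\end{document}
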